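# HOW CAN A SUFFICIENT DIFFUSION INTERFACE MOVE? PREDICTIVE SUFFICIENCY FOR ARBITRARY DATA LAWS

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear measurement of a noisy image is sufficient for a denoising target if it preserves the conditional mean of that target. For Gaussian data, the smallest sufficient subspace is known to move with the signal-to-noise ratio (SNR) along a resolvent of the covariance. We prove that a resolvent form holds for every data law, with no moment or smoothness assumption. Outside a discrete set of SNRs, the smallest sufficient subspace is $(I-\Theta+\tau\Theta)^{-1}E$ for one symmetric matrix $0\preceq\Theta\preceq I$ and one subspace $E$. It is therefore either constant or never repeats, and the rank needed by a static measurement is a block Krylov dimension. For sub-Gaussian data, we determine exactly which families of subspaces occur. The tails of the data sharply limit the motion, and for bounded data there is none. Finally, a measurement that is sufficient at every SNR must contain an independent block of the data if its rank exceeds the target dimension by at most one. This fails at excess two.

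## 1 Introduction

A diffusion denoiser (Ho et al., 2020) receives

$$x_t=a_tx_0+b_t\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),\qquad \tau=a_t^2/b_t^2 .$$

In a U-Net, the coarse branch sees a compressed version of $x_t$ and predicts the part of $\varepsilon$ in an $m$-dimensional subspace $T$. Anonymous (2026) asks which linear compressions lose nothing for this task. For $x_0\sim\mathcal N(0,\Sigma_0)$, the smallest one retains

$$S^\star_\tau=(I+\tau\Sigma_0)^{-1}T. \tag{1}$$

Theorem 2 of that paper shows that two distinct SNRs give the same subspace exactly when $T$ is $\Sigma_0$-invariant. Otherwise, time-conditioned measurements of rank $m$ are lossless while static ones are not.

That argument starts from the closed form (1), which requires a linear Bayes predictor. For other laws the predictor is nonlinear, the sufficient subspace can have dimension above $m$, and a covariance need not exist. We ask: *along which paths can the sufficient subspace of an arbitrary data law move, what limits its motion, and what does a constant subspace imply about the data?*

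We answer these questions in order. First, the path has resolvent form for every law, outside a discrete set of SNRs (Theorem 1). This removes the Gaussian hypothesis from the dichotomy above. It also sharpens the separation at rank $m$ to an exact threshold for the static rank. Second, we bound the rotation between two SNRs sharply in terms of the tail variance. The bound is zero for bounded data. Third, we find the exact ranks at which static sufficiency forces independence (Theorem 2), and we show that the exceptional SNRs cannot be eliminated.

## 2 Related Work

**Interfaces and score structure in diffusion models.** The predictive-sufficiency gap and the Gaussian theory are due to Anonymous (2026). Chen et al. (2025, Lemma 1) decompose the score of a linear factor model with independent Gaussian residuals. Its nonlinear part depends on a subspace that moves by a resolvent. There the resolvent comes from an assumed Gaussian component, whereas Theorem 1 derives it without one. Our realization in Proposition 2 uses a model of their type. Kang et al. (2026) prove a distribution-free error floor for predicting the full noise vector through a static linear bottleneck. We study targets for which a bottleneck can be lossless.

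**Sufficient dimension reduction.** At one SNR, $S^\star_\tau$ is the central mean subspace of Cook & Li (2002), and its description by gradients is standard (Xia et al., 2002). Li & Yin (2007) show that a covariance adjustment undoes the effect of measurement error on such subspaces. Their law is exact for Gaussian predictors and errors, and approximate in high dimension otherwise. Theorem 1 gives an exact relation between positive levels of isotropic Gaussian error for arbitrary predictors. Its matrix need not be the covariance.

**Analytic tools.** We use exponential tilting as in the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998) and the straightness of minimizers in the Hopf–Lax formula (Evans, 2010). Lemma 2 is in the spirit of the cylinder theorem of Hartman & Nirenberg (1959). The matrix $\Theta$ is a minimal positive extension in the sense of Krein (1947). The linear algebra in the corollaries is classical: rational Krylov spaces (Ruhe, 1984) and Wielandt's angle inequality (Horn & Johnson, 2013). Comparing characteristic functions at two SNRs resembles an argument of Akyol et al. (2012). The resonance in Proposition 3 has an analogue for Toeplitz operators on Fock space (Bauer et al., 2015).

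## 3 Predictive Sufficiency for Arbitrary Data Laws

### 3.1 The Smallest Sufficient Subspace

Let $x_0$ have any Borel probability law $\mu$ on $\mathbb R^d$, independent of $\varepsilon$, and let $a_t,b_t>0$. We allow two kinds of target:

- The *noise target* is $Y=L^\top\varepsilon$, where $L^\top L=I_m$, $m\ge1$, and $T=\operatorname{col}(L)$.
- A *clean target* is a square-integrable vector $Y=f(x_0)$, where $f$ is Borel with at most polynomial growth.

Write $P_S$ for the orthogonal projector onto a subspace $S$. The predictive-sufficiency gap (PSG) of a linear measurement retaining $S$ is

$$\Delta(S,\tau)=\mathbb E\big\|\mathbb E[Y\mid x_t]-\mathbb E[Y\mid P_Sx_t]\big\|^2 .$$

We call $S$ *sufficient* at $\tau$ when this gap is zero.

**Proposition 1 (Smallest sufficient subspace).** *For each $\tau>0$ there is a subspace $S^\star_\tau$ such that $\Delta(S,\tau)=0$ iff $S\supseteq S^\star_\tau$. Let $r=\max_\tau\dim S^\star_\tau$. Each compact subset of $(0,\infty)$ contains only finitely many $\tau$ with $\dim S^\star_\tau<r$.*

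We call those SNRs *exceptional* and all others *regular*.

### 3.2 Universal Resolvent Geometry

Define the tail variance

$$\sigma_\star^2=\inf\big\{\sigma^2>0:\ \mathbb E\,e^{\|x_0\|^2/(2\sigma^2)}<\infty\big\}\in[0,\infty].$$

It is zero for bounded data, equals $\|\Sigma_0\|_{\rm op}$ for Gaussian data, and is finite exactly for sub-Gaussian data.

**Theorem 1 (Universal resolvent geometry).** *For every data law and either kind of target, there are a symmetric matrix $0\preceq\Theta\preceq I$ and an $r$-dimensional subspace $E$ such that*

$$S^\star_\tau\subseteq(I-\Theta+\tau\Theta)^{-1}E\qquad\text{for all }\tau>0, \tag{2}$$

*with equality at every regular $\tau$. If $\sigma_\star<\infty$, the right side can be written as*

$$(I+\tau\Gamma)^{-1}E',\qquad 0\preceq\Gamma\preceq\sigma_\star^2I, \tag{3}$$

*and for the noise target $E'\supseteq T$.*

Thus a sub-Gaussian law has the sufficient geometry of a Gaussian law with an enlarged target. In (2), an eigenvalue $1$ of $\Theta$ plays the role of an infinite variance. For the noise target, no further restriction on (3) is possible.

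**Proposition 2 (Every resolvent family occurs).** *For every $\Gamma\succeq0$ and every subspace $E'\supseteq T$, there is a finite Gaussian mixture with $\sigma_\star^2=\|\Gamma\|_{\rm op}$ whose noise target has $S^\star_\tau=(I+\tau\Gamma)^{-1}E'$ for all $\tau>0$.*

Theorem 1 also determines the cost in rank of ignoring diffusion time.

**Corollary 1 (Conditioned versus static at every rank).** *Let $\tau_1,\dots,\tau_k$ be distinct regular SNRs with positive weights $\omega_j$, and put*

$$q_k=\dim(E+\Theta E+\dots+\Theta^{k-1}E).$$

*Conditioned measurements attain zero aggregate PSG at rank $r$. Static measurements attain it at rank $q_k$, and*

$$\inf_{\dim S=q}\ \sum_j\omega_j\Delta(S,\tau_j)>0\qquad\text{for every }q<q_k .$$

*Moreover, for regular $\tau_1\ne\tau_2$,*

$$S^\star_{\tau_1}=S^\star_{\tau_2}\iff \Theta E\subseteq E\iff S^\star_\tau=E\text{ at every regular }\tau .$$

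The static rank depends only on the number of regular SNRs, not on their values. For Gaussian data and the noise target, all SNRs are regular and one can take $\Theta=\Sigma_0(I+\Sigma_0)^{-1}$ and $E=(I+\Sigma_0)^{-1}T$. Corollary 1 then recovers the dichotomy and separation of Anonymous (2026, Theorem 2).

**Corollary 2 (Tails limit the motion).** *For regular $\tau_1<\tau_2$,*

$$\big\|P_{S^\star_{\tau_1}}-P_{S^\star_{\tau_2}}\big\|_{\rm op}\le\frac{\tau_2-\tau_1}{\tau_1+\tau_2+2\sigma_\star^{-2}} .$$

*The bound is attained for every finite $\sigma_\star$ and every pair of SNRs. If $\sigma_\star=0$, in particular for bounded data, one subspace is sufficient at every SNR and is the smallest sufficient subspace at every regular SNR.*

## 4 Static Sufficiency and Independent Blocks

This section concerns the noise target. In the Gaussian case, constant geometry means that the data split into two independent orthogonal blocks. We determine how far that interpretation extends.

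Call $S$ *split* if there is a subspace $W$ with $T\subseteq W\subseteq S$ such that $P_Wx_0$ and $P_{W^\perp}x_0$ are independent. The noisy density then factorizes over these blocks, so $S$ is sufficient at every SNR.

**Theorem 2 (Independence is forced exactly up to excess rank one).** *For every data law, sufficient subspaces have dimension at least $m$. Moreover:*

*(a) A subspace of dimension $m$ that is sufficient at two SNRs, regular or not, is split and hence equals $T$.*

*(b) A subspace of dimension $m+1$ that is sufficient at three regular SNRs is split.*

*(c) For every $d\ge m+3$, there is a mixture of four nondegenerate Gaussians for which $S^\star_\tau$ is the same $(m+2)$-dimensional subspace at every SNR, although no proper subspace of $\mathbb R^d$ is split.*

The regularity assumption in Corollary 1 and in part (b) is necessary. The number of exceptional SNRs is not even bounded in terms of the dimension.

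**Proposition 3 (Resonant SNRs).** *Let $d=3$, $T=\operatorname{span}(e_1)$, and $S=\operatorname{span}(e_1,e_2)$. For every integer $n\ge3$, there is a law for which $S$ is sufficient exactly at*

$$\tau=n/j-1,\qquad j=1,\dots,n-1 .$$

*All these SNRs are exceptional, and $S^\star_\tau=S$ at each of them.*

## 5 Discussion and Limitations

The results concern exact sufficiency of linear measurements. For many laws $S^\star_\tau=\mathbb R^d$, so no linear compression is lossless. We do not characterize the best measurement at a rank where the PSG must be positive.

This distinction matters for images. Pixel values are bounded, so their exact sufficient subspace is constant over regular SNRs, even when the covariance surrogate (1) moves. Time conditioning may still reduce a positive gap. Corollary 2 is therefore consistent with the empirical gains reported by Anonymous (2026).

Two questions remain open here. For laws that are not sub-Gaussian, we do not know whether the eigenvalue $1$ in (2) is ever needed. We also do not know whether bounded data admit a subspace that is sufficient at every SNR without being split.

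## 6 Conclusion

The resolvent path found for Gaussian data describes the sufficient geometry of every data law outside a discrete set of SNRs. It fixes the rank needed by a static interface, and the tails of the data limit its motion. A constant sufficient subspace implies an independent block when its excess rank is at most one, and need not do so at excess rank two.

## AI use statement

This paper was produced by an AI system. Its proofs have not been independently refereed or formally verified.

## Reproducibility statement

No experiments are reported. Appendix A proves all the results.

## A Proofs

### A.1 Preliminaries and proof of Proposition 1

**Notation.** Put $s=1/\tau$ and $X_s=x_t/a_t=x_0+\sqrt s\,\varepsilon$. Call $s$ regular when $\tau$ is. Let $\gamma_s$ be the $\mathcal N(0,sI)$ density, let $p_s=\mu*\gamma_s$, and define the posterior

$$\mu_{x,s}(dy)=\gamma_s(x-y)\,\mu(dy)/p_s(x).$$

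With $\xi\sim\mu_{x,s}$, set

$$A_s(x)=L^\top\nabla\log p_s(x)=L^\top\mathbb E[\xi-x]/s\qquad\text{or}\qquad A_s(x)=\mathbb E f(\xi)$$

for the noise target or a clean target, respectively. Then $\mathbb E[Y\mid X_s]$ equals $-\sqrt s\,A_s(X_s)$ or $A_s(X_s)$. The integrals defining $p_s$ and $p_sA_s$ converge locally uniformly for complex $x$ and $\operatorname{Re}(1/s)>0$. Hence $A_s(x)$ is jointly real analytic on $\mathbb R^d\times(0,\infty)$.

**Posterior tails.** Fix $R$ with $\mu(\|y\|\le R)\ge1/2$. Since $\int e^{-\|x-y\|^2/(2s)}\mu(dy)\ge\frac12e^{-(\|x\|+R)^2/(2s)}$,

$$\mu_{x,s}\big(\|\xi-x\|>\|x\|+R+z\big)\le2e^{-z^2/(2s)}\qquad(z\ge0). \tag{4}$$

In particular, $A_s$ has polynomial growth, locally uniformly in $s$.

**Bridge identity.** For $0<s'<s$, we have $p_sA_s=(p_{s'}A_{s'})*\gamma_{s-s'}$. Insert $p_{s'}=\mu*\gamma_{s'}$ and complete the square. For every $x$ this gives

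$$A_s(x)=\mathbb E\,A_{s'}\Big(x+\tfrac{s-s'}{s}(\xi-x)+\sqrt{\tfrac{s'(s-s')}{s}}\;G\Big), \tag{5}$$

where $\xi\sim\mu_{x,s}$ and $G\sim\mathcal N(0,I)$ are independent.

**Proof of Proposition 1.** The gap vanishes iff $A_s(X_s)$ is almost surely a function of $P_SX_s$. Since $p_s>0$ and $A_s$ is continuous, this holds iff $A_s$ is invariant under translations by $S^\perp$. Thus

$$S^\star_\tau=\operatorname{span}_{i,x}\{\nabla A_{s,i}(x)\},\qquad V_s:=(S^\star_\tau)^\perp=\{v:\partial_vA_s\equiv0\}.$$

At a level of maximal dimension, choose $r$ pairs $(i,x)$ whose gradients are independent. Their Gram determinant is analytic in $s$ and not identically zero. Its zeros are locally finite and include every exceptional level. □

The same choice of gradients shows that $P_s:=P_{V_s}$ is analytic near each regular $s$. We write $\dot P_s$ for its derivative.

For the noise target and $u\in T$, we will also use

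$$S^\star_{1/s}\ni-s\,\nabla^2\log p_s(0)\,u=\big(I-\operatorname{Cov}(\mu_{0,s})/s\big)u\longrightarrow u\qquad(s\to\infty). \tag{6}$$

The limit follows by dominated convergence, because $(\|y\|^2/s)e^{-\|y\|^2/(2s)}$ is uniformly bounded and tends to zero.

### A.2 Proof of Theorem 1

We show that every $v\in V_s$, with $s$ regular, lies on a line $s'\mapsto\alpha+s'\beta$ that stays in $V_{s'}$. We then construct $\Theta$ from these lines.

#### A.2.1 A cylinder lemma

We use three standard facts about finite convex functions on $\mathbb R^d$.

1. A pointwise bounded sequence has a subsequence converging locally uniformly to a finite convex function (Rockafellar, 1970, Theorem 10.9).
2. The differentiability set $D_g$ of such a function $g$ has full measure, and $\nabla g$ is continuous on $D_g$ (ibid., Theorem 25.5).
3. For almost every $x\in D_g$ there is a symmetric $Q$ with $\nabla g(x')=\nabla g(x)+Q(x'-x)+o(\|x'-x\|)$ as $x'\to x$ in $D_g$. This is Alexandrov's theorem (Rockafellar & Wets, 1998, Chapter 13).

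**Lemma 1 (Invariance passes to derivatives).** *Let $g$ be finite and convex on $\mathbb R^d$. Suppose a real analytic $\phi:\mathbb R^d\to\mathbb R$ satisfies*

$$\phi(x+\lambda\nabla g(x))=\phi(x)\qquad(x\in D_g,\ \lambda>0). \tag{7}$$

*Then every first partial derivative of $\phi$ satisfies (7).*

*Proof.* By analyticity in $\lambda$, (7) holds for all real $\lambda$. Take $x$ and $Q$ as in fact 3, and put $p=\nabla g(x)$. Expanding (7) to first order along the dense set $D_g$ gives

$$(I+\lambda Q)\nabla\phi(x+\lambda p)=\nabla\phi(x).$$

If $Qe=\kappa e$, then

$$(1+\lambda\kappa)\,\partial_e\phi(x+\lambda p)=\partial_e\phi(x)\qquad(\lambda\in\mathbb R).$$

When $\kappa=0$, the function $\partial_e\phi$ is constant on this line. When $\kappa\ne0$, setting $\lambda=-1/\kappa$ gives $\partial_e\phi(x)=0$, so $\partial_e\phi$ vanishes on the whole line. Using an eigenbasis of $Q$, we obtain $\nabla\phi(x+\lambda p)=\nabla\phi(x)$. Fact 2 extends this to every $x\in D_g$. □

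**Lemma 2 (Cylinder lemma).** *Under the same hypotheses, for every $x\in D_g$ the derivative of $\phi$ in the fixed direction $p=\nabla g(x)$ vanishes on all of $\mathbb R^d$.*

*Proof.* By induction, derivatives of $\phi$ of every order satisfy (7). Differentiating at $\lambda=0$ shows that all Taylor coefficients of the analytic function $\partial_p\phi$ vanish at $x$. □

#### A.2.2 The density at large distances

Put $F_n(x,s)=-n^{-2}\log p_s(nx)$. With $\xi\sim\mu_{nx,s}$,

$$\nabla_xF_n=\frac{\mathbb E[nx-\xi]}{ns},\qquad \partial_sF_n=\frac{d}{2sn^2}-\frac{\mathbb E\|nx-\xi\|^2}{2s^2n^2}.$$

By (4), these derivatives are bounded on compact sets, uniformly in $n$. Also $F_n(0,s)\to0$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a continuous function $F$ with $F(0,s)=0$. Fix this subsequence from now on.

Since $p_s\le(2\pi s)^{-d/2}$, we have $F\ge0$. We will twice use the inequality

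$$\frac{\|y+z\|^2}{a+b}\le\frac{\|y\|^2}{a}+\frac{\|z\|^2}{b}\qquad(a,b>0). \tag{8}$$

For $\sigma>\sigma_\star$, it gives $p_s(x)\le C_{s,\sigma}\,e^{-\|x\|^2/(2(s+\sigma^2))}$. Therefore

$$F(x,s)\ge\frac{\|x\|^2}{2(s+\sigma^2)}\qquad(\sigma>\sigma_\star). \tag{9}$$

Say that a vector $w$ *supports* $F$ at $(v,s)$ if

$$F(x',s')\le F(v,s)+\frac{\|x'-v+sw\|^2}{2s'}-\frac{s\|w\|^2}{2}\qquad\text{for all }x'\in\mathbb R^d,\ s'>0. \tag{10}$$

This property is preserved under limits of $(v,s,w)$ with $s>0$.

**Lemma 3 (Tangent supporting vectors).** *For every regular $s$ and every $v\in V_s$, some $w$ supports $F$ at $(v,s)$ and satisfies*

$$\|w\|\le\|v\|/s,\qquad w-\dot P_sv\in V_s .$$

*Proof.* Define

$$\Xi_n=\dot P_sv+\frac{\xi/n-v}{s},\qquad g_n(x)=\frac1n\log\int e^{n\,x\cdot\Xi_n}\,\mu_{nv,s}(d\xi).$$

Under $\mu_{nv+x,s}$, estimate (4) gives

$$\|\Xi_n-\dot P_sv\|\le\frac{\|v\|}{s}+\frac{2\|x\|+R+Z_n}{ns},\qquad \Pr(Z_n>z)\le2e^{-z^2/(2s)}, \tag{11}$$

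for a nonnegative variable $Z_n$. The case $x=0$ shows that the convex functions $g_n$ are finite and pointwise bounded above. They are bounded below because $g_n(x)\ge-g_n(-x)$. Pass to a further subsequence on which $g_n\to g$, with $g$ finite and convex.

*Concentration.* The density of $\mu_{nv+x,s}$ with respect to $\mu_{nv,s}$ is $\exp(nx\cdot\Xi_n-ng_n(x))$. Fix $x\in D_g$ and put $p=\nabla g(x)$. For a unit vector $e$ and $\delta,\theta>0$, Markov's inequality gives

$$\mu_{nv+x,s}\big(e\cdot(\Xi_n-p)>\delta\big)\le\exp\big(n[g_n(x+\theta e)-g_n(x)-\theta e\cdot p-\theta\delta]\big).$$

The bracket has a negative limit when $\theta$ is small. Hence $\Xi_n\to p$ in probability under $\mu_{nv+x,s}$.

*Tangency.* Fix $\lambda>0$ and put $s'=s-\lambda/n$. The function $A_s$ is invariant under translation by $nv$, and $A_{s'}$ under translation by $nP_{s'}v$. Applying (5) at $nv+x$ therefore gives

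$$A_s(x)=\mathbb E\,A_{s'}\Big(x+n(v-P_{s'}v)+\frac{\lambda}{ns}(\xi-nv-x)+\sqrt{\tfrac{\lambda s'}{ns}}\,G\Big),\qquad \xi\sim\mu_{nv+x,s}.$$

Since $n(v-P_{s'}v)\to\lambda\dot P_sv$, the argument of $A_{s'}$ converges in probability to $x+\lambda p$. By (11), each of its moments is bounded in $n$. Joint continuity and polynomial growth of $A$ allow passage to the limit, so

$$A_s(x)=A_s(x+\lambda\nabla g(x))\qquad(x\in D_g,\ \lambda>0).$$

Lemma 2, applied to each component, shows that $\nabla g(x)\in V_s$. Choose one $x\in D_g$ and set $w=\dot P_sv-\nabla g(x)$. Then $w-\dot P_sv\in V_s$, and (11) gives $\|w\|\le\|v\|/s$.

*Support.* Under $\mu_{nv+x,s}$, we have $\xi/n\to v-sw$ in probability. For any fixed $x'$ and $s'>0$,

$$\frac{p_{s'}(nx')}{p_s(nv+x)}=\Big(\frac s{s'}\Big)^{d/2}\,\mathbb E\exp\Big(n^2\Big[\frac{\|v+x/n-\xi/n\|^2}{2s}-\frac{\|x'-\xi/n\|^2}{2s'}\Big]\Big).$$

The bracket converges in probability to $s\|w\|^2/2-\|x'-v+sw\|^2/(2s')$. Restrict the expectation to the event that the bracket is within $\delta$ of this limit. Take logarithms, divide by $n^2$, and let $n\to\infty$ and then $\delta\to0$. The result is (10). □

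#### A.2.3 From tangency to straight lines

**Lemma 4 (Straight lines).** *For every regular $s$ and every $v\in V_s$, some $\beta$ supports $F$ at $(v,s)$ and satisfies $v+(s'-s)\beta\in V_{s'}$ for all $s'>0$.*

*Proof.* Choose $\ell\in(0,s)$ so that every level in $[s-\ell,s]$ is regular. For a large integer $N$, put $h=\ell/N$, $s_k=s-kh$, and $v_0=v$. Let $w_k$ be given by Lemma 3 at $(v_k,s_k)$, and define

$$v_{k+1}=P_{s_{k+1}}(v_k-hw_k)\qquad(0\le k<N).$$

We have $\|v_{k+1}\|\le(1+h/(s-\ell))\|v_k\|$. Thus all $v_k$ and $w_k$ are bounded independently of $k$ and $N$, as are the implied constants below.

Put $z_k=w_k-\dot P_{s_k}v_k\in V_{s_k}$. Taylor expansion gives $P_{s_{k+1}}(v_k-hz_k)=v_k-hw_k+O(h^2)$. So $v_k-hw_k$ is within $O(h^2)$ of $V_{s_{k+1}}$, and

$$v_{k+1}=v_k-hw_k+O(h^2). \tag{12}$$

Inequality (10) at $(v_k,s_k)$ now yields

$$F(v_{k+1},s_{k+1})\le F(v_k,s_k)-\tfrac h2\|w_k\|^2+O(h^2).$$

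Inequality (10) at $(v_N,s_N)$, followed by (8), yields

$$F(v_0,s)\le F(v_N,s_N)+\frac{\|v_0-v_N\|^2}{2\ell}.$$

Let $\bar w=N^{-1}\sum_{k<N}w_k$, so that $v_0-v_N=\ell\bar w+O(h)$. Adding these $N+1$ inequalities gives $h\sum_{k<N}\|w_k\|^2\le\ell\|\bar w\|^2+O(h)$. Equivalently,

$$\sum_{k<N}\|w_k-\bar w\|^2=O(1). \tag{13}$$

By (12), (13), and Cauchy–Schwarz, $v_k=v-kh\bar w+O(\sqrt h)$. Let $N\to\infty$ along a subsequence with $\bar w\to\beta$. Continuity of the projectors gives $v+(s'-s)\beta\in V_{s'}$ for $s'\in[s-\ell,s]$. For each $x$, the function $s'\mapsto\partial_{v+(s'-s)\beta}A_{s'}(x)$ is analytic. The inclusion therefore holds for all $s'>0$.

Finally, (13) provides an index $k\le\sqrt N$ with $\|w_k-\bar w\|^2=O(N^{-1/2})$. For these indices $(v_k,s_k,w_k)\to(v,s,\beta)$, so $\beta$ supports $F$ at $(v,s)$. □

#### A.2.4 Construction of the matrix

Let $K=\bigcap_{s>0}V_s$, and define the vector space

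$$\mathcal L=\{(\alpha,\beta)\in K^\perp\times K^\perp:\ \alpha+s\beta\in V_s\text{ for all }s>0\}.$$

**Parametrization.** For every $s$, the map $(\alpha,\beta)\mapsto\alpha+s\beta$ is injective on $\mathcal L$. Indeed, $\alpha+s\beta=0$ implies $\beta\in V_{s'}$ for all $s'\ne s$. Continuity of $\partial_\beta A_{s'}(x)$ extends this to $s'=s$, so $\beta\in K\cap K^\perp=\{0\}$.

For regular $s$, the image is all of $V_s\cap K^\perp$. To see this, project the line from Lemma 4 onto $K^\perp$. It stays in every $V_{s'}$ because $K\subseteq V_{s'}$.

Thus each $v\in V_s\cap K^\perp$ has a unique preimage $(\alpha(v),\beta(v))\in\mathcal L$. This preimage is linear in $v$, and $\beta(v)$ is the $K^\perp$ component of a supporting vector at $(v,s)$.

**Symmetry and positivity.** For $v,v'\in V_s\cap K^\perp$, inequality (10) with $s'=s$ reads

$$F(v',s)-F(v,s)\le\beta(v)\cdot(v'-v)+\frac{\|v'-v\|^2}{2s}.$$

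Exchanging $v$ and $v'$ and using linearity gives

$$F(v',s)-F(v,s)=\beta(v)\cdot(v'-v)+O(\|v'-v\|^2).$$

So the restriction of $F(\cdot,s)$ to $V_s\cap K^\perp$ has a linear differential. It follows that $\beta(v)\cdot v'$ is symmetric in $v,v'$, and that $2F(v,s)=\beta(v)\cdot v$. For pairs in $\mathcal L$ and every regular $s$, this says

$$\beta\cdot\alpha'=\beta'\cdot\alpha,\qquad \alpha\cdot\beta+s\|\beta\|^2=2F(\alpha+s\beta,s). \tag{14}$$

Let $s\to0$ through regular values. Since $F\ge0$, we get $\alpha\cdot\beta\ge0$. If $\sigma_\star<\infty$, then (9) also gives $\|\alpha\|^2\le\sigma_\star^2\,\alpha\cdot\beta$. Set $c=\sigma_\star^2/(1+\sigma_\star^2)$, with $c=1$ when $\sigma_\star=\infty$. In both cases,

$$\|\alpha\|^2\le c\,\alpha\cdot(\alpha+\beta). \tag{15}$$

**Extension to $\mathbb R^d$.** Write a basis of $\mathcal L$ as the paired columns of matrices $\mathsf A$ and $\mathsf B$. By (14) and $\alpha\cdot\beta\ge0$, the matrix $\mathsf G=\mathsf A^\top(\mathsf A+\mathsf B)$ is symmetric and positive semidefinite. By (15), $\mathsf A^\top\mathsf A\preceq c\,\mathsf G$. With $\mathsf G^+$ the pseudoinverse, define

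$$\Theta=\mathsf A\mathsf G^+\mathsf A^\top,$$

taking $\Theta=0$ if $\mathcal L=\{0\}$. Then $\Theta\succeq0$, $\Theta K=\{0\}$, and

$$\|\Theta\|_{\rm op}=\|(\mathsf G^+)^{1/2}\mathsf A^\top\mathsf A(\mathsf G^+)^{1/2}\|_{\rm op}\le c .$$

Since $\ker\mathsf G\subseteq\ker\mathsf A$, we also have $\Theta(\mathsf A+\mathsf B)=\mathsf A$.

Define $E$ by $E^\perp=K\oplus\operatorname{col}(\mathsf A+\mathsf B)$. Then

$$\big(\Theta+s(I-\Theta)\big)E^\perp=K\oplus\operatorname{col}(\mathsf A+s\mathsf B)\subseteq V_s,$$

with equality for regular $s$. The matrix on the left is symmetric and invertible. Taking orthogonal complements proves (2) and $\dim E=r$.

If $\sigma_\star<\infty$, then $c<1$. Setting $\Gamma=\Theta(I-\Theta)^{-1}$ and $E'=(I-\Theta)^{-1}E$ gives (3). For the noise target, let $\tau\to0$ in $(I+\tau\Gamma)S^\star_\tau\subseteq E'$ and use (6). This gives $T\subseteq E'$. □

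### A.3 Proof of Proposition 2 and Corollaries 1–2

**Proposition 2.** Let $z_0=0$, and let $z_1,\dots,z_r$ be a basis of $E'$. Take the uniform mixture of the laws $\mathcal N(z_j,\Gamma)$. Its tail variance is $\|\Gamma\|_{\rm op}$. With $Q=(\Gamma+sI)^{-1}$,

$$\nabla^2\log p_s(x)=-Q+Q\operatorname{Cov}_{\pi(x)}(z)\,Q,\qquad \pi_j(x)\propto e^{z_j^\top Qx-z_j^\top Qz_j/2}.$$

The weights $\pi(x)$ range over the open simplex. Hence $Q^{-1}S^\star_\tau$ is spanned by the vectors $-u+\operatorname{Cov}_\pi(z)Qu$, with $u\in T$ and $\pi$ in the closed simplex. This span lies in $E'$.

Point masses show that the span contains $T$. Two-point weights then show that it contains $z_i-z_j$ whenever $z_i^\top Qu\ne z_j^\top Qu$. Fix $u\ne0$ in $T$. The numbers $z_j^\top Qu$ are not all equal, because $u\in E'$ and $u^\top Qu>0$. The pairs with unequal values form a connected graph, so their differences span $E'$. □

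**Corollary 1.** Put $R_\tau=(I-\Theta+\tau\Theta)^{-1}$. The $k$ polynomials $\prod_{i\ne j}(1-\lambda+\tau_i\lambda)$ are linearly independent. Indeed, after division by $\lambda^{k-1}$, they are multiples of the Lagrange polynomials in $(1-\lambda)/\lambda$ at the nodes $-\tau_i$. They therefore span the polynomials of degree below $k$, and

$$\sum_jS^\star_{\tau_j}=R_{\tau_1}\cdots R_{\tau_k}\,(E+\Theta E+\dots+\Theta^{k-1}E). \tag{16}$$

By Proposition 1, the least static sufficient rank is $q_k$. For $k=2$, the two subspaces agree iff $q_2=r$, that is, iff $\Theta E\subseteq E$. In that case $R_\tau E=E$ for every $\tau$.

It remains to show that the infimum is positive when $q<q_k$. Up to a positive factor depending only on $s$, the gap is

$$\int_S\int_{S^\perp}\int_{S^\perp}\|A_s(z+y)-A_s(z+y')\|^2\,\frac{p_s(z+y)\,p_s(z+y')}{p_{s,S}(z)}\,dy\,dy'\,dz,$$

where the marginal density satisfies $p_{s,S}\le(2\pi s)^{-q/2}$. Replace the denominator by this bound and restrict all three variables to unit balls. The resulting lower bound is continuous in an orthonormal frame adapted to $S$. By analyticity, it vanishes only if $S$ is sufficient. Its weighted sum over the SNRs is therefore positive on the compact set of frames, and so has a positive minimum. □

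**Corollary 2.** The matrix $B=R_{\tau_2}R_{\tau_1}^{-1}$ maps $S^\star_{\tau_1}$ onto $S^\star_{\tau_2}$. Since $0\preceq\Theta\preceq cI$, it is symmetric with spectrum in $[1/\kappa,1]$, where

$$\kappa=\frac{1-c+c\tau_2}{1-c+c\tau_1}.$$

Thus $\|I-\frac{2\kappa}{\kappa+1}B\|_{\rm op}\le\frac{\kappa-1}{\kappa+1}$, and every unit vector of $S^\star_{\tau_1}$ is within this distance of $S^\star_{\tau_2}$. For subspaces of equal dimension, the largest such distance equals the norm of the difference of their projectors. Substituting the value of $c$ gives the stated bound.

For equality, take $x_0\sim\mathcal N(0,\operatorname{diag}(\sigma_\star^2,0))$ and choose $T$ so that $S^\star_{\tau_1}$ is spanned by $(\sqrt\kappa,1)$. Then $S^\star_{\tau_2}$ is spanned by $(1,\sqrt\kappa)$, and the sine of the angle between them is $(\kappa-1)/(\kappa+1)$.

If $\sigma_\star=0$, then $\Theta=0$, and (2) gives the last claim. □

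### A.4 Proof of Theorem 2

Write $\psi=\log p_s$. A subspace $S$ is sufficient iff $\partial_u\partial_v\psi\equiv0$ for all $u\in T$ and $v\in S^\perp$. A nonzero $u\in T\cap S^\perp$ would make $\psi$ affine on every line parallel to $u$, contradicting integrability of $p_s$. Hence $T\cap S^\perp=\{0\}$ and $\dim S\ge m$.

**Part (a).** Here $\mathbb R^d=T\oplus S^\perp$, and $p_s$ is a product in these possibly oblique coordinates. The vector $P_SX_s$ depends only on the $T$ coordinate, and $P_{T^\perp}X_s$ only on the other. They are therefore independent. If $\varphi$ is the characteristic function of $x_0$, then

$$\varphi(y+z)\,e^{-s\,y\cdot z}=\varphi(y)\varphi(z)\qquad(y\in S,\ z\in T^\perp).$$

Near the origin $\varphi$ does not vanish. Validity at two values of $s$ forces $y\cdot z=0$ there, so $S=T$. The identity then states that $P_Tx_0$ and $P_{T^\perp}x_0$ are independent.

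**Part (b).** By (16), $\mathcal K=E+\Theta E+\Theta^2E$ has dimension at most $m+1\le r+1$. One inclusion in $E\subseteq E+\Theta E\subseteq\mathcal K$ is therefore an equality, so $\mathcal K$ is $\Theta$-invariant. Equation (16) now gives $S\supseteq\mathcal K\supseteq R_\tau E$ for all $\tau$. Thus $S$ is sufficient at every SNR, and (6) gives $T\subseteq S$.

Choose orthonormal coordinates $(u,w,v)$ for $T$, $S\cap T^\perp$, and $S^\perp$. The coordinate $w$ is scalar, and $\psi_{u_iv_j}\equiv0$ for all $i,j,s$. Apply $\partial_{u_i}\partial_{v_j}$ to the heat equation in the form

$$\partial_s\psi=\tfrac12\big(\operatorname{tr}\nabla^2\psi+\|\nabla\psi\|^2\big).$$

The result is

$$0=\nabla\psi_{u_i}\cdot\nabla\psi_{v_j}=\psi_{u_iw}\,\psi_{v_jw}.$$

Fix $s$. By analyticity, either every $\psi_{u_iw}$ or every $\psi_{v_jw}$ vanishes identically. So $p_s$ factorizes over $W\oplus W^\perp$ with $W=T$ or $W=S$. Dividing the characteristic function of $X_s$ by that of the noise transfers this independence to $x_0$.

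**Part (c).** Use coordinates $(u,w,v)\in\mathbb R^m\times\mathbb R^2\times\mathbb R^{d-m-2}$, with $T$ the first block. Define the block-diagonal matrices

$$B_1=I_m\oplus\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus0,\qquad B_2=0\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus I_{d-m-2}.$$

Given independent uniform signs $\zeta,\eta$, let $x_0\sim\mathcal N(0,2I+\zeta B_1+\eta B_2)$. All four covariances are positive definite. After noise is added, the middle block has determinant $D=(2+s)^2-2$ for every choice of signs. Inverting that block gives

$$p_s(u,w,v)\propto e^{-(2+s)\|w\|^2/(2D)}\Big[\sum_\zeta\gamma_{2+\zeta+s}(u)\,e^{\zeta(w_1^2-w_2^2)/(2D)}\Big]\Big[\sum_\eta\gamma_{2+\eta+s}(v)\,e^{\eta w_1w_2/D}\Big].$$

Hence $A_s=-\theta(u,w)\,u$, where $\theta$ is a weighted average of $1/(1+s)$ and $1/(3+s)$. It depends on $w$ only through $w_1^2-w_2^2$, with nonzero derivative in that variable. The gradients of the components of $A_s$ at $u=0$ span $T$, and those at $u\ne0$ add the whole $w$-plane. So $S^\star_\tau$ is the $(u,w)$-subspace for every $\tau$.

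Suppose now that $W\supseteq T$ and that $P_Wx_0$ and $P_{W^\perp}x_0$ are independent. The characteristic function of $x_0$ is $e^{-\|y\|^2}\prod_{i=1}^2\cosh(y^\top B_iy/2)$. Writing $B_i(y,z)=y^\top B_iz$, its fourth cumulant is

$$\kappa_4(y_1,y_2,y_3,y_4)=\sum_{i=1}^2\big[B_i(y_1,y_2)B_i(y_3,y_4)+B_i(y_1,y_3)B_i(y_2,y_4)+B_i(y_1,y_4)B_i(y_2,y_3)\big].$$

By independence, it vanishes whenever one argument lies in $W$ and another in $W^\perp$.

Let $z\in W^\perp$. For a unit $u\in T$ and any $w$ in the middle plane, $0=\kappa_4(u,u,w,z)=w^\top B_1z$. Thus $W^\perp$ lies in the last block, and $W$ contains the two coordinate vectors $e,e'$ of the middle plane. Then $0=\kappa_4(e,e',z,z)=\|z\|^2$. Therefore $W=\mathbb R^d$. □

### A.5 Proof of Proposition 3

Let $x_0=(\zeta,y,\eta)\in\{\pm1\}\times\mathbb R\times\{\pm1\}$ have density proportional to

$$e^{-y^2/2+\zeta y}\,\big(1+\eta\cos(\pi ny)\big).$$

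Put $z=w/(1+s)$ and $\rho=s/(1+s)=1/(1+\tau)$. Gaussian integration gives

$$p_s(u,w,v)\propto\gamma_{1+s}(w)\sum_{\zeta,\eta}\gamma_s(u-\zeta)\,\gamma_s(v-\eta)\,e^{\zeta z}\Big[1+\eta\,e^{-\pi^2n^2\rho/2}\cos\big(\pi n(z+\zeta\rho)\big)\Big].$$

The plane $S$ is sufficient iff, for each $w$, this is a product of a function of $u$ and a function of $v$. The two Gaussian translates in each variable are linearly independent. So sufficiency holds iff the $2\times2$ matrix of brackets is singular for every $z$. Its determinant is a nonzero multiple of $\sin(\pi nz)\sin(\pi n\rho)$. Since $0<\rho<1$, this vanishes identically exactly when $\rho=j/n$ with $1\le j\le n-1$.

At these levels,

$$A_s=\big(\tanh(u/s+z)-u\big)/s,$$

whose gradients span $S$. If one of these levels were regular, all would be, because they have the same dimension. There are at least two of them, so Corollary 1 and (2) would make $S$ sufficient at every SNR. This contradicts the determinant calculation, so all of them are exceptional. □
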